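\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\expc}{expc}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Gain Convergence for High-Gain Adaptive Controllers on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gravagne, Davis and DaCunha showed that the high-gain adaptive controller on a
time scale has a convergent gain and a square-integrable output. Their plant is
linear, time-invariant and minimum phase with $CB+(CB)^T>0$, and the product of
gain and graininess obeys a bound determined by $CB$. We give a short,
self-contained proof of this theorem. A single Euler step of the largest
admissible length is estimated by the triangle inequality, and convexity then
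accounts for all shorter steps and for continuous time. The same proof gives
the best possible bound on gain times graininess in terms of $CB$. An example
shows that the hypotheses do not force the output to tend to zero.
\end{abstract}

\section{Introduction}

A high-gain adaptive controller regulates an unknown plant by applying the
feedback $u=-ky$ and raising $k$ for as long as the output persists. For
minimum-phase plants in continuous time, the theory goes back to work such as
that of Byrnes and Willems \cite{BW}. When the output is sampled, the sampling
period has to shrink as the gain grows. Controllers that do this were developed
by Owens \cite{Owens} and by Ilchmann and Townley \cite{IT}. Gravagne, Davis
and DaCunha \cite{GDD} brought the continuous, discrete and mixed cases into
one theorem on time scales: for a minimum-phase plant with $CB+(CB)^T>0$, the
law $k^\Delta=\|y\|^2$ gives a convergent gain and an output in $L^2$, provided
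that the graininess is at most $c/k$ for a suitable constant $c$.

Their proof obtains a quadratic Lyapunov function from positive realness and
the Kalman--Yakubovich lemma, and estimates its derivative with the help of a
time scale Lyapunov equation. To conclude, it uses a regressivity lemma, a
comparison theorem, a time-varying form of the stability criterion of
P\"otzsche, Siegmund and Wirth \cite{PSW}, and a comparison of delta integrals
with ordinary ones. The purpose of this paper is to prove the theorem without
any of these. We use a norm in place of a quadratic form, and we test it on
just one step, of length $h=c/k$, whatever the actual graininess may be. Over
that step the feedback is the fixed matrix $-cBC$, so the estimate contains no
large terms. Beyond the basic rules of the delta derivative and integral, we
need only the exponential decay of $e^{sF}$ for a Hurwitz matrix $F$.

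The ingredients have precedents. Splitting the state into the output and the
zero dynamics is standard in high-gain control (see \cite{BW,IT}), and
integrating a norm along trajectories is a classical way to build a Lyapunov
function. Reduction to one Euler step by convexity is the idea of Shu and Osher
behind strong stability preserving schemes; see \cite{GST}. Our
Lemma~\ref{lem:step} is an integrated variant of the Coppel inequality that
Russo and Wirth \cite{RW} proved for matrix measures on time scales. Sun,
Rantzer, Li and Robertsson \cite{SRLR} have applied matrix measures to
high-gain adaptation in continuous time with the full state measured. Our
contribution is the one-step estimate in Theorem~\ref{thm:high} and the proof
that results from it.

\section{Background}

The assumptions on the plant are those of \cite{GDD}, whose equations and
theorems we cite by their numbers in the arXiv version.

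\begin{description}
\item[(A1)] The plant is
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $A\in\R^{n\times n}$ and $B,C^T\in\R^{n\times m}$. It is minimum phase:
\begin{equation}\label{minphase}
\det\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}\neq0
\qquad\text{whenever }\operatorname{Re}\lambda\ge0 .
\end{equation}

\item[(A2)] The matrix $G:=CB$ satisfies $G+G^T>0$. In particular, $G$ is
invertible.
\end{description}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

\section{A Time Scale Model}

Let $\T$ be a closed subset of $\R$ that contains $0$ and is unbounded above.
Its graininess is $\mu(t):=\inf\{\tau\in\T:\tau>t\}-t$. A delta differentiable
function $f$ is continuous, and it satisfies
\begin{equation}\label{delta}
f(t+s)=
\begin{cases}
f(t)+sf^\Delta(t), & \text{if } s=\mu(t)>0,\\
f(t)+sf^\Delta(t)+o(s), & \text{if }\mu(t)=0,\ s\downarrow0,\ t+s\in\T.
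\end{cases}
\end{equation}
The delta integral preserves inequalities, and $\int_{t_0}^t g\,\Delta\tau$ has
delta derivative $g(t)$ when $g$ is continuous \cite[Chapter 1]{BP}.

Apply $u=-k(t)y(t)$, with $k(t)>0$, at each $t\in\T$, and hold the input across
the gaps of $\T$. The closed loop is \cite[(8)]{GDD}
\begin{equation}\label{loop}
x^\Delta=\expc(\mu A)(Ax-kBy),\qquad y=Cx,\qquad
\expc(X):=\sum_{j\ge0}\frac{X^j}{(j+1)!}.
\end{equation}
As in \cite{GDD}, we consider solutions defined for all $t\ge0$ in $\T$. The
argument follows one solution at a time, so $\T$ may be fixed in advance or
generated by the controller. Gain and graininess are linked as follows.

\begin{description}
\item[(A3)] For all sufficiently large $t\in\T$ we have $\mu(t)k(t)\le c$,
where $c>0$ is a constant with
\begin{equation}\label{q}
q:=\|I-cG\|<1.
\end{equation}
\end{description}

This includes the condition $\mu\le\bar\mu$ of \cite[(17)]{GDD}, in which
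$\bar\mu=c/k$ and
$$
0<c<\frac{\lambda_{\min}(G+G^T)}{\lambda_{\max}(G^TG)}.
$$
Indeed, $(I-cG)^T(I-cG)=I-c\,(G+G^T-cG^TG)<I$ for every such $c$. The statement
of \cite[Theorem 5.3]{GDD} does not repeat the condition $\mu\le\bar\mu$, but
its proof assumes it through \cite[Theorem 5.1(i)]{GDD}. It cannot be omitted:
if $A=0$, $B=C=1$, $\T=\mathbb N_0$ and $k\ge2$, then $|y(t+1)|\ge|y(t)|$ for
all $t$.

In what follows, $O(r)$ denotes a quantity whose norm is at most $r$ times a
constant depending only on $A,B,C$ and $c$.

\section{Stability Preliminaries}

We need two lemmas. Both use the fact that a seminorm on $\R^n$ is Lipschitz.
The first says that it is enough to test one step at least as long as the
graininess.

\begin{lemma}\label{lem:step}
Let $N$ be a norm on $\R^n$, let $t_0\in\T$, and let $x$ be delta
differentiable. Suppose that for each $t\ge t_0$ in $\T$ there is an $h>0$ with
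$h\ge\mu(t)$ and
\begin{equation}\label{step}
N\bigl(x(t)+hx^\Delta(t)\bigr)\le N(x(t))-h\|x(t)\|.
\end{equation}
Then
\begin{equation}\label{decay}
N(x(t))+\int_{t_0}^t\|x(\tau)\|\,\Delta\tau\le N(x(t_0)),\qquad t\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
Call the left side of \eqref{decay} $W(t)$. Since $N$ is convex, \eqref{step}
remains true with any $s\in[0,h]$ in place of $h$. By \eqref{delta}, then,
$W(t+\mu(t))\le W(t)$ if $\mu(t)>0$, and $W(t+s)\le W(t)+o(s)$ if $\mu(t)=0$.
Fix $\varepsilon>0$ and $b\ge t_0$ in $\T$. These inequalities show that the
continuous function $W(t)-\varepsilon t$ cannot attain its minimum over the
compact set $[t_0,b]\cap\T$ at a point $t<b$. Hence
$W(b)-\varepsilon b\le W(t_0)-\varepsilon t_0$. Let $\varepsilon\to0$.
\end{proof}

The second lemma measures the part of the state on which the input does not act
directly. It involves neither the gain nor the time scale.

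\begin{lemma}\label{lem:zero}
Under \textup{(A1)} and \textup{(A2)}, there is a seminorm $S$ on $\R^n$,
positive on $\ker C\setminus\{0\}$, such that for all $x\in\R^n$, $v\in\R^m$
and $0\le h\le1$,
\begin{equation}\label{S}
S(x+hAx+Bv)=S(x)-h\|x\|+O\bigl(h\|Cx\|+h^2\|x\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Pi:=I-BG^{-1}C$ projects onto $\ker C$, and $\Pi B=0$. Thus
$F:=\Pi A$ maps $\ker C$ into itself. If $Fw=\lambda w$ and $Cw=0$ for some
nonzero $w\in\mathbb C^n$, then the matrix in \eqref{minphase} annihilates the
vector $(w,-G^{-1}CAw)$, so $\operatorname{Re}\lambda<0$. Therefore $e^{sF}$
decays exponentially on $\ker C$, and
$$
S(x):=\int_0^\infty\|e^{sF}\Pi x\|\,ds
$$
is a seminorm, positive on $\ker C\setminus\{0\}$, with $S(\Pi x)=S(x)$.

Put $z:=\Pi x$, so that $z=x+O(\|Cx\|)$. Then
\begin{gather*}
\Pi(x+hAx+Bv)=z+hFx=e^{hF}z+O\bigl(h\|Cx\|+h^2\|x\|\bigr),\\
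S(e^{hF}z)=S(x)-\int_0^h\|e^{sF}z\|\,ds=S(x)-h\|z\|+O(h^2\|x\|).
\end{gather*}
Apply $S$ to the first line, substitute the second, and use
$\|z\|=\|x\|+O(\|Cx\|)$.
\end{proof}

\section{System Stability}

We first show that one fixed norm decreases whenever the gain is large. No
update law is involved yet, and $k$ need not be monotone.

\begin{theorem}[High-Gain Estimate]\label{thm:high}
Assume \textup{(A1)} and \textup{(A2)}, and let $c>0$ satisfy \eqref{q}. There
are a number $k^*\ge c$ and a norm $N$ with $N(x)\ge\|Cx\|$, both depending only
on $A,B,C$ and $c$, with the following property. If $t_0\in\T$, and if
$k(t)\ge k^*$ and $\mu(t)k(t)\le c$ for all $t\ge t_0$, then every solution of
\eqref{loop} satisfies \eqref{decay}.
\end{theorem}

\begin{proof}
Consider a time at which $k\ge c$ and $\mu k\le c$, and set $h:=c/k$. Then
$\mu\le h\le1$, so the power series gives $\expc(\mu A)=I+O(h)$. Since $hk=c$,
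\begin{align*}
x^+:=x+hx^\Delta&=x+\expc(\mu A)(hAx-cBy)\\
&=x+hAx-cBy+O\bigl(h\|y\|+h^2\|x\|\bigr).
\end{align*}
In particular, $Cx^+=(I-cG)y+O(h\|x\|)$. By \eqref{q} and
Lemma~\ref{lem:zero}, there is a constant $M\ge1$, depending only on $A,B,C$
and $c$, such that
\begin{align*}
\|Cx^+\|&\le q\|y\|+Mh\|x\|,\\
S(x^+)&\le S(x)-h\|x\|+Mh\bigl(\|y\|+h\|x\|\bigr).
\end{align*}
Define
$$
N(x):=\|Cx\|+(M+2)S(x),\qquad k^*:=\frac{cM(M+2)}{1-q}.
$$
Then $N$ is a norm, because $S$ is positive on $\ker C\setminus\{0\}$. If
$k\ge k^*$, then $(M+2)Mh\le1-q$. Adding $M+2$ times the second inequality to
the first gives
$$
N(x^+)-N(x)\le-(1-q)\|y\|-2h\|x\|+(1-q)\bigl(\|y\|+h\|x\|\bigr)\le-h\|x\|.
$$
This is \eqref{step}, and Lemma~\ref{lem:step} applies.
\end{proof}

The main theorem, \cite[Theorem 5.3]{GDD}, follows at once.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let the gain in \eqref{loop} obey
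$k^\Delta=\|y\|^2$ with $k(0)>0$. Then $\lim_{t\to\infty}k(t)<\infty$ and
$y\in L^2[0,\infty)_\T$.
\end{theorem}

\begin{proof}
Since $k(t)=k(0)+\int_0^t\|y\|^2\Delta\tau$ is nondecreasing, both conclusions
say that $k$ is bounded. This is clear if $k$ never reaches $k^*$. Otherwise
Theorem~\ref{thm:high} applies from some time $t_0$ on. By \eqref{decay}, both
$\|y(t)\|$ and $\int_{t_0}^t\|x\|\,\Delta\tau$ are at most $N(x(t_0))$ for
$t\ge t_0$. Hence
$$
k(t)-k(t_0)\le\|C\|\int_{t_0}^t\|y\|\,\|x\|\,\Delta\tau\le\|C\|\,N(x(t_0))^2,
$$
and $k$ is bounded.
\end{proof}

\section{Discussion}

The proof is now complete. This section records three by-products and two
examples.

First, exponential stability was not needed, but it follows under the
hypotheses of Theorem~\ref{thm:high}. Choose $L$ with $N\le L\|\cdot\|$.
Inequality \eqref{decay} holds from any starting time $a\ge t_0$. Thus
$N(x(t))$ is nonincreasing, and
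$$
\Bigl(1+\frac{b-a}{L}\Bigr)N(x(b))\le N(x(a)),\qquad t_0\le a\le b,\quad a,b\in\T.
$$
Since $\mu\le1$ from $t_0$ on, the interval $[a+L,a+L+1]$ meets $\T$. Iterating,
$$
N(x(t))\le2^{-\lfloor(t-t_0)/(L+1)\rfloor}N(x(t_0)),\qquad t\ge t_0.
$$
This recovers \cite[Theorem 5.1]{GDD}, without its additional hypothesis (iii)
on the eigenvalues of $A-kBC$.

Second, the bound $\mu k\le c$ is used only after $k$ has passed a level that we
may take as high as we please. Theorem~\ref{thm:main} therefore also holds if
(A3) is replaced by $k(0)>1$ and $\mu\le1/(k\log k)$. This covers the sampling
rule of \cite{IT}, which requires no knowledge of the size of $G$.

Third, the output may be measured in any norm. In place of (A2) and \eqref{q},
suppose only that the eigenvalues of $G$ have positive real parts and that
\begin{equation}\label{sharp}
0<c<c_*:=\min_{\lambda\in\operatorname{spec}G}
\frac{2\operatorname{Re}\lambda}{|\lambda|^2}.
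\end{equation}
Then $G$ is invertible, which is all that Lemma~\ref{lem:zero} takes from (A2),
and the spectral radius of $I-cG$ is less than some $q<1$. The norm
$|y|_*:=\sum_{j\ge0}q^{-j}\|(I-cG)^jy\|$ satisfies $\|y\|\le|y|_*$ and
$|(I-cG)y|_*\le q|y|_*$. If outputs are measured by $|\cdot|_*$ in the proof of
Theorem~\ref{thm:high}, nothing else changes. Both theorems of Section~5 thus
hold under \eqref{sharp}, with the same update law.

Our first example shows that $c=c_*$ is not admissible for any such $G$. Take
$A=0$, $B=G$ and $C=I$, so that the determinant in \eqref{minphase} is a nonzero
constant, and sample with $\mu=c_*/k$. At successive sampling instants,
$$
y_{j+1}=(I-c_*G)y_j,\qquad k_{j+1}=k_j+c_*\|y_j\|^2/k_j.
$$
The matrix $I-c_*G$ has an eigenvalue of modulus one. Let $y_0\ne0$ be the real
part of a corresponding eigenvector. Then $\|y_j\|$ is bounded above and away
from zero. Hence $k_j$ grows at most linearly, so $\sum_jc_*/k_j=\infty$ and
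$\T$ is unbounded. It follows that $y\notin L^2[0,\infty)_\T$ and
$k\to\infty$.

Our second example concerns the question, left open in \cite{GDD}, of whether
the hypotheses of the main theorem imply $y(t)\to0$. On a general time scale
they do not. Take
$$
A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\2\end{bmatrix},\quad C=[1,0],\quad
x(0)=\begin{bmatrix}0\\2\end{bmatrix},\quad k(0)=\frac14 .
$$
Here $G=1$, and the determinant in \eqref{minphase} is $\lambda+1$. We choose
the sampling instants two at a time, following \eqref{plant} between them (see
the Appendix).

Suppose that at some sampling instant $x=\pm(0,r)$ with $r\ge2$; by symmetry,
take the plus sign. The held input is zero, the gain does not change, and after
time $s$ the state is $re^s(\sin s,\cos s)$. Sample next at an
$s\in(\pi/2,\pi)$ for which $y=1$. The state there is $(1,-R)$, with
$R=(r^2e^{2s}-1)^{1/2}\ge4r$. Now $u=-k$ is held, so
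$$
\dot x_1=x_1+x_2-k,\qquad \dot x_2=-x_1+x_2-2k.
$$
While $x_1\ge0$, both coordinates decrease and $\dot x_1\le1-R\le-3r$. Thus
$x_1$ reaches zero within time $1/(3r)$, and we sample again at that moment. The
state is then $(0,-r')$ with $r'\ge4r$, and the gain has risen by at most
$1/(3r)$.

Repeating this construction gives an unbounded time scale on which
$$
k\le\frac14+\frac16\sum_{j\ge0}4^{-j}<\frac12,\qquad \mu k<\frac\pi2<2.
$$
So (A3) holds, as does the graininess bound of \cite{GDD}. Yet $|y|=1$ at every
second sampling instant. The time scale here is tailored to the solution, so
the example does not exclude convergence under particular sampling rules.

\section{Conclusions}

Under (A1)--(A3), convergence of the adaptive gain reduces to two inequalities
for a single step of length $c/k$. The feedback contracts the output by a fixed
factor, and the minimum-phase property reduces the rest of the state in
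proportion to the step. Their weighted sum is a decreasing norm, and convexity
carries the decrease to every admissible time scale. The argument also gives
the sharp range \eqref{sharp} for the constant $c$.

\section{Appendix}

Two facts about $\expc$ were used, and both are read off from its series. The
first is $\|\expc(X)-I\|\le\|X\|e^{\|X\|}$, which gives $\expc(\mu A)=I+O(h)$
for $0\le\mu\le h\le1$. The second is $\mu\expc(\mu A)=\int_0^\mu e^{sA}\,ds$.
It shows that across a gap of $\T$, equation \eqref{loop} reads
$$
x(t+\mu)=e^{\mu A}x(t)+\int_0^\mu e^{sA}\,ds\,Bu(t),
$$
which is the exact solution of \eqref{plant} with the input held at
$u(t)=-k(t)y(t)$.

\end{document}
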